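\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\intercal}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\wb}{\hat w}
\newcommand{\Dk}{\mathcal{D}_k}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE\bf Minimax Regret of LQR Control with Sparse Disturbances,\\ up to a Universal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faults and attacks in cyber-physical systems often affect only a few time steps. We consider finite-horizon Linear Quadratic Regulator (LQR) control of a known, fully observed system subject to at most $k$ disturbances of bounded Euclidean norm, with regret measured against the optimal offline policy. Pfrommer and Sojoudi bounded the regret of the standard LQR controller by $O(k^2)$ under a stability assumption. We determine the minimax regret over all causal policies up to a universal constant, for every system, horizon and $k$, without stability or controllability assumptions. The upper bound is attained by an explicit nonlinear policy that is given $k$ and the norm bound and uses polynomially many arithmetic operations. The lower bound holds even for policies that are told the disturbance times. We also construct high-dimensional systems on which every affine policy loses a factor of order $\log^2 k$, and show that this order is the largest possible.
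\end{abstract}

\section{Introduction}
Sparsity is a common model for an adversary with limited resources. In secure estimation it restricts the channels that can be corrupted \cite{fawzi}, and \cite{ballotta} surveys its wider role in control. Pfrommer and Sojoudi \cite{source} studied LQR control with disturbances that are sparse in time. Their main regret bound \cite[Theorem~3]{source} concerns the standard LQR controller, which they call the blind online policy. Under controllability, observability and a contraction condition on the closed loop, its regret against the optimal offline policy is $O(k\wb\|x_0\|)+O(k^2\wb^2)$ for $k$ disturbances of norm at most $\wb$. That work gives no lower bound, and leaves open how well other causal policies can do.

The literature on dynamic regret supplies part of the answer. The optimal offline policy is described in \cite{goelpower,foster}, and \cite{yu,zhang} bound the regret of predictive controllers against it. For an exponentially stable closed loop, the regret formula in \cite{zhang} already gives a bound proportional to the disturbance energy, and hence linear in $k$. Regret-optimal control \cite{goelregret,sabag} finds the best constant in such a bound. This constant is a squared Hankel norm, and a linear controller attains it. It is determined by disturbances of arbitrary support, however, and can exceed what a sparse adversary can achieve by an arbitrarily large factor.

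Closer to our model, Didier, Sieber and Zeilinger \cite{didier} impose a separate norm bound at each time step. They synthesize linear controllers by a semidefinite program whose value is accurate to a factor $2/\pi$. A set of this product form describes sparse disturbances when their times are known. When the times are unknown, the uncertainty set is a union of $\binom{T}{k}$ products, where $T$ is the horizon. Affine policies for related budgeted sets have been analyzed in two-stage linear programming \cite{elhousni}, but we know of no earlier characterization of the minimax LQR regret for this union.

We show that the union is only a universal constant harder than its hardest member, and that affine policies do not always achieve this. Our policy uses tools from online learning: adaptive step sizes \cite{mcmahan}, interleaved learners for delayed feedback \cite{weinberger}, and a potential in the spirit of coin betting \cite{orabona} and pathwise martingale inequalities \cite{beiglboeck,burkholder}. Section~\ref{sec:contrib} states the results.

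\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $x_+=\max\{x,0\}$, and $\E$ for expectation. Time indices range over $0,\dots,T-1$ unless stated otherwise, and intervals of time consist of integers. A sequence of vectors is identified with the stacked vector. It is $k$-sparse if at most $k$ of its terms are nonzero. The sequence $d_I$ agrees with $d$ on $I$ and vanishes elsewhere. The orthogonal projection $\Pi_t$ keeps the terms with index at most $t$.

\section{Problem Statement}
The state $x_t\in\R^n$ and input $u_t\in\R^m$ satisfy
\[
x_{t+1}=Ax_t+Bu_t+d_t,
\]
and the cost is
\[
J(u,d)=x_T\T Q_Tx_T+\sum_t\big(x_t\T Qx_t+u_t\T Ru_t\big),
\]
where $Q,Q_T\succeq0$ and $R\succ0$. These matrices and $x_0$ are known, and nothing else is assumed about them. For $1\le k\le T$ and $\wb>0$, let $\Dk$ be the set of $k$-sparse sequences $d$ with $\|d_t\|\le\wb$ for all $t$. Starting from $P_T=Q_T$, the Riccati recursion defines
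\begin{align*}
\Sigma_t&=R+B\T P_{t+1}B, & K_t&=\Sigma_t^{-1}B\T P_{t+1}A,\\
A_t&=A-BK_t, & P_t&=Q+A\T P_{t+1}A_t .
\end{align*}
We put $\hat P=\max_{0\le t\le T}\|P_t\|$. Three kinds of policy appear below.
\begin{enumerate}
\item The \textbf{optimal offline policy} knows $d$. It defines the regret $\Reg(d)=J(u,d)-\min_{u'}J(u',d)$ of any other policy.
\item A \textbf{causal policy} chooses $u_t$ as a measurable function of $d_0,\dots,d_{t-1}$, which can be recovered from the observed states. It may use independent randomness.
\item An \textbf{affine policy} is a deterministic causal policy that is affine in $d$. Examples are the blind online policy $u_t=-K_tx_t$ and the strictly causal controllers of \cite{sabag,didier}.
\end{enumerate}

Let $G$ be the block upper triangular matrix with blocks
\begin{equation}\label{eq:G}
G_{ts}=\Sigma_t^{-1/2}B\T(A_s\cdots A_{t+1})\T P_{s+1},\quad t\le s,
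\end{equation}
where an empty product is the identity. Denote its block columns by $G_s$. The matrices $H_t$ given by
\[
H_ta=\Pi_t\sum_{s\ge t}G_sa_s
\]
are the upper right corners of $G$. For a set $D$ of times, define
\begin{equation}\label{eq:Lambda}
\Lambda(D)=\max\sum_t\|H_ta^t\|^2,\qquad \Lambda_k=\max_{|D|\le k}\Lambda(D).
\end{equation}
The first maximum is over sequences $a^0,\dots,a^{T-1}$ such that $a^t$ is supported in $D\cap[t,T)$ and $\sum_t\|a^t_s\|^2\le1$ for every $s$. One can think of $a^t$ as the part of the attack that is decided at time $t$.

\subsection{Contributions}\label{sec:contrib}
Section~\ref{sec:policy} constructs a nonlinear policy that maintains a sparse forecast of the future disturbances. Section~\ref{sec:minimax} uses it to prove our main result: for every system, $T$ and $k$,
\[
\frac2\pi\wb^2\Lambda_k\le\inf_{\text{causal}}\ \sup_{d\in\Dk}\E\Reg(d)\le196^2\,\wb^2\Lambda_k .
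\]
The policy needs $k$ and $\wb$ but never computes $\Lambda_k$. The lower bound uses a fixed set of disturbance times, so announcing the times improves the worst-case regret by at most a constant factor. The upper constant is large, and we have not optimized it.

Section~\ref{sec:affine} compares this with the policies used in earlier work. The blind policy always has regret at most $k^2\hat P\wb^2$, which removes the assumptions and the dependence on $x_0$ from \cite[Theorem~3]{source}. It is also within $O(\log^2 k)$ of minimax. For every $k\ge55$ we give a system, of very large dimension and horizon, on which all affine policies lose a factor of this order.

\section{The Forecasting Policy}\label{sec:policy}
We first express regret as a prediction error and record the properties of $\Lambda_k$ that we need. We then describe the policy.

\subsection{Regret as a prediction error}
The following identity is known in equivalent forms \cite{foster,zhang,sabag}. We prove it to confirm that it needs no further assumptions.

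\begin{lemma}\label{lem:identity}
Let $z_t=-\Sigma_t^{1/2}(u_t+K_tx_t)$. Then
\[
\Reg(d)=\|Gd-z\|^2 .
\]
\end{lemma}
\begin{proof}
Set $r_T=0$, $\eta_t=P_{t+1}d_t+r_{t+1}$ and $r_t=A_t\T\eta_t$. Unrolling gives $(Gd)_t=\Sigma_t^{-1/2}B\T\eta_t$. Let $V_t(x)=x\T P_tx+2r_t\T x$. The Riccati recursion and $Ax_t+Bu_t=A_tx_t-B\Sigma_t^{-1/2}z_t$ give
\begin{multline*}
x_t\T Qx_t+u_t\T Ru_t+V_{t+1}(x_{t+1})\\
=V_t(x_t)+\|(Gd)_t-z_t\|^2+c_t,
\end{multline*}
where $c_t$ depends only on $d$. Summing over $t$ shows that $J(u,d)-\|Gd-z\|^2$ does not depend on $u$. For fixed $d$ the map $u\mapsto z$ is a bijection, so the offline policy attains $z=Gd$.
\end{proof}

A policy is causal, or affine, exactly when the corresponding map $d\mapsto z$ is. We therefore specify policies through $z$. The blind policy is $z=0$. Let $h_k$ be the maximum of $\|H_ta\|$ over all $t$ and all $k$-sparse $a$ with $\|a\|\le1$.

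\begin{lemma}\label{lem:Lambda}
The following statements hold.
\begin{enumerate}
\item[(a)] If $a$ is $k$-sparse and $\|a_s\|\le1$ for all $s$, then $\|H_ta\|^2\le\Lambda_k$ for all $t$.
\item[(b)] Let $\xi_t$ be vectors with $\Pi_t\xi_t=\xi_t$, and let $S_s=(\sum_{t\le s}\|G_s\T\xi_t\|^2)^{1/2}$. If $\sigma>0$ and $\Lambda_k\sum_t\|\xi_t\|^2\le k^2\sigma^2$, then fewer than $k$ of the $S_s$ exceed $\sigma$, and those that do have sum at most $k\sigma$.
\item[(c)] $\Lambda_1=\max_s\|G_s\|^2\le\hat P$ and $\Lambda_k\le kh_k^2\le k^2\Lambda_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use a single nonzero sequence in \eqref{eq:Lambda}.

For (b), let $D$ consist of at most $k$ indices with $S_s>0$. Put $a_s^t=G_s\T\xi_t/S_s$ for $s\in D$ and $t\le s$. This choice is feasible in \eqref{eq:Lambda}, so the Cauchy--Schwarz inequality gives
\[
\sum_{s\in D}S_s=\sum_t\ip{\xi_t}{H_ta^t}\le k\sigma .
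\]
Both conclusions follow.

For (c), a sequence $a$ supported at $s$ has $\|H_ta\|\le\|G_sa_s\|$, with equality at $t=s$. This gives the formula for $\Lambda_1$. With $x_0=0$ and a single disturbance $w$ at time $s$, the blind policy has regret $\|G_sw\|^2$ and cost $w\T P_{s+1}w$. Hence $\|G_s\|^2\le\hat P$. Finally, $\sum_t\|a^t\|^2\le k$ in \eqref{eq:Lambda}, and $h_k^2\le k\Lambda_1$ by Cauchy--Schwarz.
\end{proof}

\subsection{Forecasting policy structure}\label{sec:structure}
The policy is built from two online learners. In its $i$th round a learner plays $p_i\in\R^n$ and then receives $g_i\in\R^n$. At any stage let $X=\sum g_i$, $E=\sum\|g_i\|^2$ and $W=\sum\ip{p_i}{g_i}$, with sums over the completed rounds.

The \emph{gradient learner} starts at $0$. After each round it adds $\sqrt{2/E}\,g_i$ to its play and projects onto the unit ball. It stays at $0$ while $E=0$. The \emph{cautious learner} is used only while $E\le1$. It plays $p=\nu X/U^{3/4}$, where
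\[
\nu=(\|X\|^2-5E)_+,\qquad U=\nu^2+81-32E^2 .
\]

\begin{lemma}\label{lem:learners}
The gradient learner satisfies $W\ge\|X\|-2\sqrt{2E}$. As long as $E\le1$, the cautious learner satisfies
\[
\|p\|\le\tfrac{10}{9},\qquad W\ge-\tfrac38E^2,\qquad W\ge\|X\|-4 .
\]
\end{lemma}
\begin{proof}
The first bound is standard \cite{mcmahan}. Let $\lambda_i$ be the step sizes and $\|w\|\le1$. Since projection is nonexpansive,
\[
\ip{g_i}{w-p_i}\le\frac{\|p_i-w\|^2-\|p_{i+1}-w\|^2}{2\lambda_i}+\frac{\lambda_i}2\|g_i\|^2 .
\]
The step sizes are nonincreasing and the ball has diameter $2$, so the first terms sum to at most $\sqrt{2E}$. So do the second terms, by comparison with $\int_0^E(2x)^{-1/2}dx$. Now maximize over $w$.

For the cautious learner, $\|X\|^2\le\nu+5E$ and $U\ge\nu^2+49$. Therefore
\[
\|p\|^4\le\frac{(\nu+5)^2}{\nu^2+49}\le\frac{74}{49}\le\Big(\frac{10}9\Big)^4 .
\]
Let primes denote values after receiving $g$, with $E'\le1$. Put $\Delta=2\ip Xg-4\|g\|^2$. Then $\nu'\le(\nu+\Delta)_+$ and $\Delta^2\le8(\nu+5E)\|g\|^2+32\|g\|^4$, so
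\begin{align*}
\nu'^2&\le\nu^2+4\nu\ip Xg+40E\|g\|^2+32\|g\|^4\\
&\le\nu^2+4\nu\ip Xg+32(E'^2-E^2).
\end{align*}
Thus $U'\le U+4\nu\ip Xg$, and concavity gives $U'^{1/4}\le U^{1/4}+\ip pg$. Summing yields $W\ge U^{1/4}-3$. By concavity in $E^2\in[0,1]$,
\[
U^{1/4}\ge3-(3-\sqrt7)E^2\ge3-\tfrac38E^2 .
\]
Also $(U^{1/4}+1)^2\ge\nu+2\sqrt7+1\ge\|X\|^2$. These give the two bounds on $W$.
\end{proof}

The loss of the cautious learner is of order $E^2$ when $E$ is small. This will let us start many short-lived copies at little total cost.

We now define the \textbf{forecasting policy} for $\wb=1$. It has parameters $k$ and $b>0$, and uses the threshold $\tau=54b/k$. To distinguish the two roles of time, we call the current time a \emph{round} and a possible disturbance time a \emph{slot}. In round $t$ the policy forms a forecast $f^t$ supported on the slots $s\ge t$. We put $f^T=0$ and $\bar d^t=d_{[0,t)}+f^t$ for $0\le t\le T$. The policy acts as if its forecast were correct:
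\[
z_t=(G\bar d^t)_t=(Gf^t)_t .
\]
With $y_t=0$ for $t\le0$, it keeps track of
\begin{align*}
\xi_t&=H_t(\bar d^{t+1}-\bar d^t), & y_{t+1}&=y_t+\xi_t,\\
g_s^t&=G_s\T\xi_t/\tau, & X_s^t&=G_s\T y_t/\tau .
\end{align*}
In round $t$, a slot $s\ge t$ is
\begin{enumerate}
\item \emph{flagged} if $\sum_{i\le t-2}\|g_s^i\|^2>1$;
\item \emph{awake} if it is not flagged and $\|X_s^{t-1}\|>1$;
\item \emph{asleep} otherwise.
\end{enumerate}
An asleep slot has $f_s^t=0$. On each maximal interval of rounds in which $s$ is awake, two new cautious learners are started, one for the even rounds and one for the odd rounds. When $s$ becomes flagged, which is permanent, two gradient learners are started in the same way. The learner in charge of round $t$ plays $f_s^t$ and receives $g_s^t$.

The forecast $f^t$ depends only on $y_0,\dots,y_{t-1}$, so the definition is causal and not circular. A cautious learner plays only when its $E$ is at most $1$, since otherwise the slot would be flagged. Block $t$ of $G\bar d^t-z$ is zero, so induction gives $y_{t+1}=\Pi_t(G\bar d^{t+1}-z)$. In particular,
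\begin{equation}\label{eq:yT}
y_T=Gd-z .
\end{equation}

\section{Minimax Regret}\label{sec:minimax}
We state the main result and derive it from two bounds that are proved in the subsections below.

\begin{theorem}\label{thm:main}
Let $A$, $B$ and $x_0$ be arbitrary, let $Q,Q_T\succeq0$ and $R\succ0$, and let $1\le k\le T$ and $\wb>0$.
\begin{enumerate}
\item[(a)] There is a deterministic causal policy, depending on $k$ and $\wb$, with
\[
\Reg(d)\le196^2\,\wb^2\Lambda_k\quad\text{for all }d\in\Dk .
\]
Given $G$ and $\max_s\|G_s\|$, it uses $O(mnT^2)$ arithmetic operations and square roots per round.
\item[(b)] There are a fixed set $D$ with $|D|\le k$ and a random $d\in\Dk$ supported in $D$ such that every causal policy has $\E\Reg(d)\ge\frac2\pi\wb^2\Lambda_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (b) is Theorem~\ref{thm:lower} applied to a maximizing set in \eqref{eq:Lambda}. For (a), scale $d$ and $z$ so that $\wb=1$. If $\Lambda_1=0$, then $G=0$ and the blind policy suffices. Otherwise we apply a doubling argument to Theorem~\ref{thm:upper}.

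Let $b_j=4^j\Lambda_1$ and $t_0=0$. Run $j$ is the forecasting policy with parameters $k,b_j$ applied to $d_{[t_j,T)}$. Its internal variables and outputs are zero through round $t_j$, so it can be started in that round. In round $t$, the current run proposes $z_t$ and we test whether
\begin{equation}\label{eq:test}
\|Gd_{[t_j,t)}-z_{[t_j,t]}\|\le48\sqrt{b_j}.
\end{equation}
If so, we play $z_t$. If not, we set $t_{j+1}=t$ and switch to run $j+1$, whose proposal $z_t=0$ passes its own test. Each round takes a bounded number of products with submatrices of $G$ or $G\T$, and at most $T$ learner updates.

The vector in \eqref{eq:test} is $\Pi_t$ applied to the prediction error of the forecasting policy on $d_{[t_j,t)}\in\Dk$. By Theorem~\ref{thm:upper}, the test cannot fail when $b_j\ge\Lambda_k$. The last run $\ell$ therefore has $b_\ell\le4\Lambda_k$. Put $t_{\ell+1}=T$. Run $j$ passed the test in round $t_{j+1}-1$, and the disturbance in that round adds a vector of norm at most $\sqrt{\Lambda_1}$. Hence
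\[
\|Gd_{[t_j,t_{j+1})}-z_{[t_j,t_{j+1})}\|\le49\sqrt{b_j}.
\]
Summing over $j$ gives $\|Gd-z\|\le98\sqrt{b_\ell}\le196\sqrt{\Lambda_k}$.
\end{proof}

By Arveson's distance formula \cite{arveson}, the best constant in an energy bound $\Reg(d)\le C\|d\|^2$ for linear causal policies is $C=h_T^2$. On $\Dk$ this gives the guarantee $k\wb^2h_T^2$. Lemma~\ref{lem:Lambda}(c) shows that
\[
\Lambda_k\le\min\{kh_T^2,\ k^2\hat P\}.
\]
Up to its universal constant, Theorem~\ref{thm:main} thus contains both the regret-optimal guarantee on $\Dk$ and the quadratic rate of \cite{source}. If computation is not a concern, the policy need not know $k$ or $\wb$.

\begin{corollary}
For every system and horizon there is one deterministic causal policy, defined using $\Lambda_1,\dots,\Lambda_T$, such that $\Reg(d)\le784^2\wb^2\Lambda_k$ for all $k$, all $\wb$ and all $d\in\Dk$.
\end{corollary}
\begin{proof}
First let $\wb=1$, and give run $j$ the parameter $k_j=\max\{k'\le T:\Lambda_{k'}\le b_j\}$. If $b_j\ge\Lambda_k$, then $k_j\ge k$ and the test cannot fail. The preceding proof therefore applies to all $k$ at once.

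For unknown $\wb$, split $d$ into sequences $d^{(i)}$, $i\in\mathbb Z$, containing the terms with norm in $(2^{i-1},2^i]$. Apply a copy of this policy with norm bound $2^i$ to each $d^{(i)}$, and add the outputs $z$. A copy outputs zero until it sees a disturbance, so only finitely many are active. The prediction error is at most $\sum_{2^i<2\wb}196\cdot2^i\sqrt{\Lambda_k}\le784\,\wb\sqrt{\Lambda_k}$.
\end{proof}

\subsection{Forecasting policy regret bound}
\begin{theorem}\label{thm:upper}
If $\wb=1$ and $b\ge\Lambda_k$, the forecasting policy with parameters $k$ and $b>0$ satisfies $\|Gd-z\|\le48\sqrt b$ for all $d\in\Dk$.
\end{theorem}
\begin{proof}
Let $v_t=\sum_{i<t}\|\xi_i\|^2$. By \eqref{eq:yT}, it suffices to prove
\begin{equation}\label{eq:induction}
\|y_t\|^2+v_t\le48^2b,\qquad 0\le t\le T .
\end{equation}
This holds for $t=0$. Fix $1\le N\le T$ and assume it for all $t<N$.

\textit{Bounding the forecasts:} Let $t\le N$ and $t<T$. Apply Lemma~\ref{lem:Lambda}(b) with $\sigma=\tau$, first to the single vector $y_{t-1}$ placed at index $t$, and then to $\xi_0,\dots,\xi_{t-2}$. Its hypothesis holds by \eqref{eq:induction} and $k\tau=54b$. We find that in round $t$ fewer than $k$ slots are awake and fewer than $k$ are flagged. Their forecasts have norms at most $10/9$ and $1$, respectively. Lemma~\ref{lem:Lambda}(a) gives
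\begin{equation}\label{eq:forecast}
\|H_if^t\|\le\tfrac{19}9\sqrt b\quad\text{for all $i$ and all }t\le N .
\end{equation}
Since $\xi_{N-1}=G_{N-1}d_{N-1}+H_{N-1}(f^N-f^{N-1})$, we have $\|\xi_{N-1}\|\le6\sqrt b$. We thus obtain the weaker bounds
\begin{equation}\label{eq:weak}
\|y_N\|\le54\sqrt b,\qquad v_N\le54^2b .
\end{equation}

From now on, the rounds of slot $s$ are those with $t<N$ and $t\le s$. For an interval $I\subseteq[0,N)$, let $S_s(I)^2$ be the sum of $\|g_s^t\|^2$ over the rounds of $s$ in $I$. If $\sum_{t\in I}\|\xi_t\|^2\le54^2b\sigma^2$, then Lemma~\ref{lem:Lambda}(b) gives
\begin{equation}\label{eq:window}
\sum_{s:\,S_s(I)>\sigma}S_s(I)\le k\sigma .
\end{equation}
By \eqref{eq:weak}, this applies to $S_s:=S_s([0,N))$ with $\sigma=1$.

\textit{Counting the episodes:} Call round $t$ of slot $s$ \emph{regular} if $\sum_{i\le t}\|g_s^i\|^2\le1$. The regular rounds form an initial interval, during which $s$ is not flagged. An \emph{episode} $e$ consists of a slot $s$ and a maximal interval of its rounds that are both regular and awake. Let $E_e\le1$ be the sum of $\|g_s^t\|^2$ over this interval. We claim that
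\begin{equation}\label{eq:episodes}
\sum_eE_e^2\le8k .
\end{equation}

For $0<\sigma\le1$, let $\mathcal N(\sigma)$ be the number of episodes with $E_e>\sigma^2$. Mark round $t<N$ if the real interval $(v_t,v_{t+1}]$ contains a multiple of $54^2b\sigma^2$. By \eqref{eq:weak}, at most $\sigma^{-2}$ rounds are marked. Fewer than $k$ slots are awake in any round, so at most $k\sigma^{-2}$ episodes contain a marked round.

The unmarked rounds form at most $\sigma^{-2}+1$ maximal intervals $I$, and \eqref{eq:window} applies to each. If slot $s$ has an episode inside $I$ with $E_e>\sigma^2$, then $S_s(I)>\sigma$. The values $E_e$ of its episodes inside $I$ sum to at most $\min\{1,S_s(I)^2\}\le S_s(I)$. By \eqref{eq:window}, $I$ therefore contains at most $k/\sigma$ episodes with $E_e>\sigma^2$. It follows that $\mathcal N(\sigma)\le k(\sigma^{-3}+\sigma^{-2}+\sigma^{-1})$, and
\[
\sum_eE_e^2=\int_0^14\sigma^3\mathcal N(\sigma)\,d\sigma\le\tfrac{22}3k .
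\]
This proves \eqref{eq:episodes}.

\textit{Bounding the regret of each slot:} Put $\tilde d=d_{[0,N)}$ and
\[
\rho_s=\sum_{t<N,\ t\le s}\ip{g_s^t}{\tilde d_s-f_s^t}.
\]
Let $0,\dots,r-1$ be the regular rounds of $s$. Lemma~\ref{lem:learners}, applied to the two learners of an episode $e$, gives
\[
-\sum_{t\in e}\ip{g_s^t}{f_s^t}\le\tfrac38E_e^2,\qquad
\sum_{t\in e}\ip{g_s^t}{\tilde d_s-f_s^t}\le8 .
\]
If $\tilde d_s=0$, the regular rounds contribute at most $\frac38\sum E_e^2$ to $\rho_s$, where the sum is over the episodes of $s$.

Suppose $\tilde d_s\ne0$. Let $t_*$ be the first round of the episode of $s$ containing $r-1$, or let $t_*=r$ if there is none. Either $t_*=0$ and $X_s^{t_*}=0$, or $s$ is asleep in round $t_*-1$. In the latter case $\|X_s^{t_*-2}\|\le1$, and the next two increments have squared norms summing to at most $1$. In both cases $\|X_s^{t_*}\|\le1+\sqrt2$. The rounds before $t_*$ thus contribute at most $1+\sqrt2+\frac38\sum E_e^2$. The remaining regular rounds contribute at most $8$.

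Rounds that are not regular exist only if $S_s>1$. Let $E'$ be the sum of $\|g_s^t\|^2$ over the first two such rounds, and $E''$ the sum over the rest. Since $\|\tilde d_s-f_s^t\|\le19/9$, the first two contribute at most $\frac{19}9\sqrt{2E'}\le3\sqrt{E'}$. The rest are exactly the rounds in which $s$ is flagged. By Lemma~\ref{lem:learners} and Cauchy--Schwarz, its two gradient learners contribute at most $4\sqrt{E''}$. The total is at most $5S_s$.

At most $k$ slots have $\tilde d_s\ne0$. Summing over $s$ and using \eqref{eq:window} and \eqref{eq:episodes}, we obtain
\begin{equation}\label{eq:slots}
\sum_s\rho_s\le(9+\sqrt2)k+3k+5k\le18.5\,k .
\end{equation}

\textit{Closing the induction:} For $t\le j$ we have $\Pi_j\xi_t=\xi_t$, and hence $\ip{\xi_t}{\xi_j}=\ip{\xi_t}{G(\bar d^{j+1}-\bar d^j)}$. The sum over $j$ telescopes, giving
\begin{align*}
\|y_N\|^2+v_N&=2\sum_{t\le j<N}\ip{\xi_t}{\xi_j}\\
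&=2\sum_{t<N}\ip{\xi_t}{G(\bar d^N-\bar d^t)}\\
&=2\tau\sum_s\rho_s+2\ip{y_N}{H_{N-1}f^N}.
\end{align*}
By \eqref{eq:forecast}, \eqref{eq:weak} and \eqref{eq:slots}, this is at most $1998b+228b<48^2b$. Thus \eqref{eq:induction} holds for $t=N$.
\end{proof}

The horizon drops out because of \eqref{eq:episodes}. The policy may examine many more than $k$ slots, but the total loss of its cautious learners on regular rounds is at most $3k$.

\subsection{Causal policy lower bound}
We use the Gaussian sign rounding behind Nesterov's $\pi/2$ theorem \cite{nesterov}, which is also the source of the factor in \cite{didier}. Introducing the Gaussian variables in time order makes the bound valid for nonlinear policies.

\begin{theorem}\label{thm:lower}
For every set $D$ of times there is a random sequence $d$ supported in $D$, with $\|d_s\|\le\wb$ for all $s$, such that every causal policy has $\E\Reg(d)\ge\frac2\pi\wb^2\Lambda(D)$.
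\end{theorem}
\begin{proof}
Let $(a^t)$ attain $\Lambda(D)$, and let $\epsilon_t$ be independent standard Gaussians. The covariance of $\zeta_s=\sum_{t\le s}\epsilon_ta_s^t$ has trace at most $1$. Let $\mu_{si}$ be its positive eigenvalues, with orthonormal eigenvectors $\phi_{si}$, and set
\[
d_s=\wb\sum_i\sqrt{\mu_{si}}\,\operatorname{sign}\ip{\phi_{si}}{\zeta_s}\,\phi_{si}.
\]
Then $\|d_s\|\le\wb$, and $d_s=0$ outside $D$. Gaussian regression gives
\[
\E\big[\epsilon_t\operatorname{sign}\ip{\phi_{si}}{\zeta_s}\big]=\sqrt{2/\pi}\,\ip{\phi_{si}}{a_s^t}/\sqrt{\mu_{si}} .
\]
Since $a_s^t$ lies in the span of the $\phi_{si}$, we get $\E[\epsilon_td]=\wb\sqrt{2/\pi}\,a^t$. The vector $\eta=\sum_t\epsilon_tH_ta^t$ therefore satisfies
\[
\E\|\eta\|^2=\Lambda(D),\qquad\E\ip\eta{Gd}=\wb\sqrt{2/\pi}\,\Lambda(D).
\]
We may assume $\E\|z\|^2<\infty$, since otherwise the expected regret is infinite. By causality, $\Pi_tz$ is independent of $\epsilon_t$, so $\E\ip\eta z=0$. Applying Cauchy--Schwarz to $\E\ip\eta{Gd-z}$ proves the bound.
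\end{proof}

\section{Affine Policy Regret}\label{sec:affine}
For disturbances of bounded energy, linear policies are optimal \cite{sabag}. We show that under sparsity the largest possible loss from using affine policies is of order $\log^2k$.

\subsection{Blind policy upper bound}
The logarithmic estimate below uses the classical dyadic decomposition of a triangular matrix; see \cite{kwapien}.

\begin{theorem}\label{thm:blind}
For every system and every $d\in\Dk$, the blind policy satisfies
\[
\Reg(d)\le\wb^2\min\big\{k^2\hat P,\ (1+\lceil\log_2k\rceil)^2\Lambda_k\big\}.
\]
\end{theorem}
\begin{proof}
The regret is $\|Gd\|^2$, so the first bound follows from Lemma~\ref{lem:Lambda}(c). For the second, let $s_1<s_2<\cdots$ be the support of $d$, and put $s_0=-1$. For $i\le j$, let $w_{ij}$ be the restriction of $G_{s_j}d_{s_j}$ to the times $(s_{i-1},s_i]$. Then $Gd=\sum_{i\le j}w_{ij}$.

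Put the pairs with $i=j$ in one family. Group the other pairs by the most significant binary digit in which $i-1$ and $j-1$ differ. This gives at most $1+\lceil\log_2k\rceil$ families. Each is a union of rectangles $\mathcal I\times\mathcal J$ with $\max\mathcal I\le\min\mathcal J$, whose sets $\mathcal I$ are disjoint and whose sets $\mathcal J$ are disjoint.

The sum over one rectangle is a coordinate projection of $H_ta^t$, where $t=s_{\min\mathcal J}$ and $a^t$ is the restriction of $d$ to $\{s_j:j\in\mathcal J\}$. Within a family these sums are orthogonal, and the sequences $a^t/\wb$ are feasible in \eqref{eq:Lambda}. Each family therefore contributes a vector of norm at most $\wb\sqrt{\Lambda_k}$.
\end{proof}

\subsection{Affine policy lower bound}
\begin{theorem}\label{thm:affine}
For every $k\ge55$ there are a horizon and a time-invariant system, with $\Lambda_k>0$, on which every affine policy satisfies
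\[
\sup_{d\in\Dk}\Reg(d)\ge2^{-10}(\ln k-4)^2\,\wb^2\Lambda_k .
\]
\end{theorem}

We construct attacks that are identified by any two of their disturbances, while one disturbance reveals very little. The logarithm comes from a Hilbert matrix, as in \cite{kwapien}. The index set adapts the $\mathbb Z_2$-homology covers used in \cite{ags} to embed graphs in Hilbert space.

\begin{proof}
Take $\wb=1$, $q=k^2$, $\theta=k^{-1/4}$, $\omega=k^{3/4}$ and $c_l=1/(l+\omega)$ for $l\ge0$. We first build an upper triangular matrix $\bar G$ with scalar inputs, and then realize it by a system.

\textit{Constructing $\bar G$:} Consider binary $q\times k$ matrices with addition modulo $2$. Let $|\beta|$ be the number of ones in $\beta$, and write $e_j$ for unit vectors and $e_{aj}$ for matrix units. Let $\mathcal B_j$ be the set of matrices whose vector of row sums is $e_1$ and whose vector of column sums is $e_j$. We call the elements of $\mathcal B_1,\dots,\mathcal B_k$ \emph{points}. Let $\Omega$ be the set of pairs $(a,\alpha)$, where $1\le a\le q$ and $\alpha$ has row sums $e_1+e_a$ and column sums zero. The \emph{line} of $(a,\alpha)$ consists of the $k$ points $\alpha+e_{aj}\in\mathcal B_j$.

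Each point lies on exactly one line for each value of $a$. The sum of distinct points $\beta\in\mathcal B_j$ and $\beta'\in\mathcal B_{j'}$ has row sums zero, so $|\beta+\beta'|$ is even. It equals $2$ exactly when $\beta+\beta'=e_{aj}+e_{aj'}$ for some $a$. This happens exactly when the points share a line, and that line is unique. We then call them \emph{neighbors}.

For $1\le i\le k$ and any binary matrix $\beta$, define a unit vector $\psi_i(\beta)\in\R^m$, $m=2^{qk}$, as a tensor product over the entries $(a,j)$. Each factor is one of two fixed unit vectors in $\R^2$, selected by $\beta_{aj}$. Their inner product is $0$ if $j<i$ and $\theta$ if $j\ge i$. Thus
\[
0\le\ip{\psi_i(\beta)}{\psi_i(\beta')}\le\theta^{|\beta+\beta'|}.
\]
Identify the time steps with the points, listed in the order $\mathcal B_1,\dots,\mathcal B_k$. Let $t_i$ be the first time in $\mathcal B_i$. Set
\[
\bar G_{t_i,\beta}=\theta^{-1}c_{j-i}\,\psi_i(\beta),\qquad\beta\in\mathcal B_j,\ j\ge i,
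\]
and let all other blocks be zero.

\textit{Bounding the corners of $\bar G$:} Let $M_{ll'}=\sum_{r\ge0}c_{l+r}c_{l'+r}$. The entries of $M$ are at most $2/\omega$. Hilbert's inequality states that the matrix $(1/(l+r+1))_{l,r\ge0}$ has norm $\pi$, so $\|M\|\le\pi^2$.

Fix a time $t\in\mathcal B_i$ and a set $D$ of at most $k$ times not earlier than $t$. Consider the Gram matrix of the vectors $\Pi_t\bar G_\beta$, $\beta\in D$. Its entry for $\beta\in\mathcal B_j$ and $\beta'\in\mathcal B_{j'}$ is nonnegative and at most
\[
\theta^{|\beta+\beta'|-2}M_{j-i,\,j'-i}.
\]
We split this matrix into four parts. The diagonal has norm at most $2\theta^{-2}/\omega\le1$. The entries with $|\beta+\beta'|\ge4$ form a matrix of norm at most $2k\theta^2/\omega\le1$. Next assign to each $\beta\in D$ a \emph{home}, namely a line through $\beta$ containing the most points of $D$. The entries for neighbors with the same home form a block diagonal matrix. Each block is dominated entrywise by a principal submatrix of $M$, so this part has norm at most $\pi^2$.

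It remains to treat neighbors with different homes. Let $\delta(\beta)$ count the neighbors of $\beta$ in $D$ outside its home. By the choice of home, there are at least $\delta(\beta)^2$ ordered pairs $(\beta',\beta'')$ of neighbors of $\beta$ in $D$ that lie on different lines through $\beta$. For such a pair, $\beta'+\beta''$ has exactly two nonzero rows, and $\beta$ is obtained by adding one of them to $\beta'$. Each pair thus arises from at most two points $\beta$. Hence $\sum\delta(\beta)^2\le2k^2$ and $\sum\delta(\beta)\le\sqrt2\,k^{3/2}$. The fourth part has at most $2\sum\delta(\beta)$ nonzero entries, each at most $2/\omega$. Its Frobenius norm is therefore at most $2^{7/4}$.

Altogether, $\bar G$ has $h_k^2\le2+\pi^2+2^{7/4}<16$.

\textit{Realizing $\bar G$:} Let the state consist of two shift registers of length $T$. The first has scalar cells, and its entry cell is the first state coordinate. The second has cells in $\R^m$ and is fed by $u_t$. If $x_0=0$ and $d_t=w_te_1$ with $w_t\in\R$, then $x_T$ lists all of $w$ and $u$. Take $Q=0$ and $R=\frac12I$, and choose $Q_T$ so that $x_T\T Q_Tx_T=\frac12\|u+2\bar Gw\|^2$. Then
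\[
J=\|u+\bar Gw\|^2+\|\bar Gw\|^2,
\]
so the regret is $\|u+\bar Gw\|^2$.

In Lemma~\ref{lem:identity} we have $-z=Fu+F'w$. Here $F$ is block lower triangular with positive definite diagonal blocks, and $F'$ is strictly lower triangular. Comparing the two expressions for the regret gives $F\T F=I$, and hence $F=I$. The cross terms then give $Gd+F'w=\bar Gw$. Comparing upper triangular parts shows that $G_se_1=\bar G_s$.

Now change state coordinates by $\operatorname{diag}(1,\mu,\dots,\mu)$. This preserves the first column of each $G_s$ and divides its other columns by $\mu$. By continuity, the new system has $h_k^2\le16$ for large $\mu$. Lemma~\ref{lem:Lambda}(c) gives $0<\Lambda_k\le16k$.

\textit{Bounding the regret from below:} Let an affine policy have worst-case regret $\mathcal R$. On disturbances $d_t=w_te_1$ it takes the form $z=z^0+Lw$, with $L$ strictly lower triangular. Comparing $w$ with $-w$ gives $\|(\bar G-L)w\|^2\le\mathcal R$ for every admissible $w$. The columns $\bar G_\beta$ and $L_\beta$ have disjoint supports, so also $\|L_\beta\|^2\le\mathcal R$.

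Draw $(a,\alpha)$ uniformly from $\Omega$, and let $w$ be the indicator of its line. Let $\eta$ have blocks $\eta_{t_i}=\psi_i(\alpha)$ and be zero elsewhere, so that $\|\eta\|^2=k$. For $j\ge i$ we have $\ip{\psi_i(\alpha)}{\psi_i(\alpha+e_{aj})}=\theta$. Therefore
\[
\ip\eta{\bar Gw}=\sum_{l=0}^{k-1}(k-l)c_l\ge k\ln\frac k\omega-k=\frac k4(\ln k-4).
\]
Condition on the point $\beta$ of the line in $\mathcal B_j$. Then $a$ is still uniform and $\alpha=\beta+e_{aj}$. For $i>j$, the $q$ possible values of $\eta_{t_i}$ are orthonormal, so their mean has norm $1/k$. For $i\le j$, causality gives $L_{t_i,\beta}=0$. The conditional expectation of $\ip\eta{L_\beta}$ is thus at most $\sqrt{\mathcal R/k}$. Summing over $j$ gives $\E\ip\eta{Lw}\le\sqrt{k\mathcal R}$. Since also $\ip\eta{(\bar G-L)w}\le\sqrt{k\mathcal R}$, we conclude that
\[
\tfrac k4(\ln k-4)\le2\sqrt{k\mathcal R}.
\]
As $\ln k>4$, this gives $\mathcal R\ge k(\ln k-4)^2/64$. The theorem follows from $\Lambda_k\le16k$.
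\end{proof}

Theorem~\ref{thm:affine} shows that no method of designing affine controllers can yield Theorem~\ref{thm:main}(a), even with a larger universal constant. The separation is asymptotic in $k$. The example has very large dimension and horizon, uses $Q=0$, and lies outside the assumptions of \cite{source}.

\section{Example}
Consider a scalar system in which $Q_T$ is a fixed point of the Riccati recursion, with closed-loop pole $a\in(-1,1)$. Then \eqref{eq:G} reads $G_{ts}=ca^{s-t}$ for a constant $c$, which we assume is nonzero. With $\kappa=c^2/(1-a^2)$,
\[
\|H_tw\|^2=\kappa(1-a^{2t+2})\Big(\sum_{s\ge t}a^{s-t}w_s\Big)^2 .
\]
Let $\ell=\min\{k,\lfloor1/(1-|a|)\rfloor\}$. Cauchy--Schwarz gives $h_k^2\le2\kappa\ell$. For a lower bound, suppose $a^{2(T-k)+2}\le1/2$. In \eqref{eq:Lambda}, use $\lfloor k/\ell\rfloor$ disjoint bursts of length $\ell$ in the last $k$ steps, with signs matching the powers of $a$. Since $\sum_{j<\ell}|a|^j\ge\ell/2$, each burst contributes at least $\kappa\ell^2/8$. Hence
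\[
\kappa k\ell/16\le\Lambda_k\le2\kappa k\ell .
\]
The minimax regret grows quadratically in $k$ until $k$ reaches the closed-loop time constant, and linearly afterwards. The energy bound $kh_T^2$ tends to $\kappa k/(1-a^2)$ as $T\to\infty$. For fixed $k$, it exceeds $\Lambda_k$ by an unbounded factor as $|a|\to1$.

\section{Conclusion}
For a known, fully observed system with at most $k$ disturbances of norm at most $\wb$, the finite-horizon minimax LQR regret equals $\wb^2\Lambda_k$ up to a universal constant. An explicit nonlinear policy attains this order, and advance knowledge of the disturbance times does not improve it. The blind policy is always within $O(\log^2k)$ of minimax, and on some systems no affine policy improves on this order. We leave open the best constant, an efficient policy that does not know $k$, and the size of the affine gap for systems with a stationary Riccati sequence.

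\begin{thebibliography}{99}
\bibitem{fawzi} H. Fawzi, P. Tabuada, and S. Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
\bibitem{ballotta} L. Ballotta et al., ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787, 2026.
\bibitem{source} S. Pfrommer and S. Sojoudi, ``LQR control with sparse adversarial disturbances,'' arXiv:2209.10629, 2022.
\bibitem{goelpower} G. Goel and B. Hassibi, ``The power of linear controllers in LQR control,'' arXiv:2002.02574, 2020.
\bibitem{foster} D. J. Foster and M. Simchowitz, ``Logarithmic regret for adversarial online control,'' arXiv:2003.00189, 2020.
\bibitem{yu} C. Yu, G. Shi, S.-J. Chung, Y. Yue, and A. Wierman, ``The power of predictions in online control,'' arXiv:2006.07569, 2020.
\bibitem{zhang} R. Zhang, Y. Li, and N. Li, ``On the regret analysis of online LQR control with predictions,'' arXiv:2102.01309, 2021.
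\bibitem{goelregret} G. Goel and B. Hassibi, ``Regret-optimal control in dynamic environments,'' arXiv:2010.10473, 2020.
\bibitem{sabag} O. Sabag, G. Goel, S. Lale, and B. Hassibi, ``Regret-optimal LQR control,'' arXiv:2105.01244, 2021.
\bibitem{didier} A. Didier, J. Sieber, and M. N. Zeilinger, ``A system level approach to regret optimal control,'' arXiv:2202.13763, 2022.
\bibitem{elhousni} O. El Housni and V. Goyal, ``On the optimality of affine policies for budgeted uncertainty sets,'' arXiv:1807.00163, 2018.
\bibitem{mcmahan} H. B. McMahan and M. Streeter, ``Adaptive bound optimization for online convex optimization,'' in \emph{Proc. COLT}, 2010.
\bibitem{weinberger} M. J. Weinberger and E. Ordentlich, ``On delayed prediction of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{orabona} F. Orabona and D. P\'al, ``Coin betting and parameter-free online learning,'' in \emph{Proc. NeurIPS}, 2016.
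\bibitem{beiglboeck} M. Beiglb\"ock and P. Siorpaes, ``Pathwise versions of the Burkholder--Davis--Gundy inequality,'' \emph{Bernoulli}, vol.~21, 2015.
\bibitem{burkholder} D. J. Foster, A. Rakhlin, and K. Sridharan, ``Online learning: Sufficient statistics and the Burkholder method,'' arXiv:1803.07617, 2018.
\bibitem{arveson} W. Arveson, ``Interpolation problems in nest algebras,'' \emph{J. Funct. Anal.}, vol.~20, 1975.
\bibitem{nesterov} Y. Nesterov, ``Semidefinite relaxation and nonconvex quadratic optimization,'' \emph{Optim. Methods Softw.}, vol.~9, 1998.
\bibitem{kwapien} S. Kwapie\'n and A. Pe{\l}czy\'nski, ``The main triangle projection in matrix spaces and its applications,'' \emph{Studia Math.}, vol.~34, 1970.
\bibitem{ags} G. Arzhantseva, E. Guentner, and J. \v{S}pakula, ``Coarse non-amenability and coarse embeddings,'' \emph{Geom. Funct. Anal.}, vol.~22, 2012.
\end{thebibliography}

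\end{document}
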